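# The Size of Disjoint Convex Hull Decompositions of Random Dichotomies

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose two finite classes can be cut into $L_1$ and $L_2$ parts so that parts of different classes have disjoint convex hulls. Then a network with $L_1L_2+L_1$ hidden nodes separates them (An et al., 2015; Troost et al., 2018). We ask how small this bound can be when the labels carry no information. Take $\alpha n$ Gaussian points in $\mathbb R^n$, split at random into two equal classes, with $\alpha$ large and $n\to\infty$. We prove that the smallest value of $L_1L_2$ is of order $\alpha/\ln\ln\alpha$. If one class is kept whole, the other needs $(2+o(1))\alpha/\log_2\ln\alpha$ parts. If both are cut, $O(\sqrt\alpha)$ parts in total suffice, which is optimal up to a factor $\sqrt{\ln\ln\alpha}$. The last decomposition is given by a simple rule, whereas methods that peel off one part at a time need almost quadratically more parts.

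**Keywords:** Disjoint convex hull decomposition, storage capacity, random dichotomy, Gaussian polytopes.

## 1 Introduction

One way to choose the size of a neural network is to read it off from the geometry of the training set. An et al. (2015) did this for rectified linear networks. They cut the two classes into $L_1$ and $L_2$ parts and used one node for each pair of parts. Troost et al. (2018) extended the bound to other activation functions and proposed an algorithm for estimating $L_1$ and $L_2$. Small values of these numbers are read as structure in the data. To justify that reading, we need to know which values occur when there is no structure at all.

For $L_1=L_2=1$ this is the problem of Cover (1965): a random dichotomy of $N$ points in $\mathbb R^n$ is linearly separable up to $N\approx2n$. Baum (1988) showed that about $N/n$ threshold nodes realize any dichotomy of points in general position, but his construction does not give a decomposition with few parts. Capacities of networks with a fixed output rule have been estimated by counting (Mitchison and Durbin, 1989) and by the replica method (Monasson and Zecchina, 1995). Lee et al. (2024) and Liu and Yang (2026) have recently related separation by networks to covers of the data by convex sets.

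The closest general result we know is the Radon-type theorem of Alon and Smorodinsky (2025); see also Ge et al. (2026). It rests on counting dichotomies, and for any point set that count excludes a decomposition of a random dichotomy once $N$ exceeds a multiple of $nL_1L_2\ln(2L_1L_2)$. In the other direction, arbitrary parts of $n/2$ points handle $N\approx n\min(L_1,L_2)$.

For Gaussian data in high dimension we improve both bounds. A decomposition exists up to $N$ of order $nL_1L_2$, and none exists beyond order $nL_1L_2\ln\ln(L_1L_2+2)$. The double logarithm is really present: for $L_1=1$ the threshold is $(\frac12+o(1))nL_2\log_2\ln L_2$. Together these results determine, up to a constant factor, the best number of nodes that a decomposition can certify.

Section 2 recalls the definitions and constructs decompositions with any prescribed $L_1$ and $L_2$. Section 3 proves the general upper bound on $N$. Section 4 treats $L_1=1$ and ends with the main theorem. Section 5 draws consequences for algorithms, and Section 6 lists what remains open.

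## 2 Achieving a decomposition with few parts

Definition 1 and Theorem 2 are taken from An et al. (2015) and Troost et al. (2018). We write $C(X)$ for the convex hull of $X$.

**Definition 1.** A *disjoint convex hull decomposition* of finite sets $X_1,X_2\subset\mathbb R^n$, or *$(L_1,L_2)$-decomposition*, consists of representations $X_k=\bigcup_{i=1}^{L_k}X_k^i$ with $C(X_1^i)\cap C(X_2^j)=\emptyset$ for all $i,j$.

We allow empty parts. A decomposition therefore survives if we delete points or increase $L_1$ or $L_2$.

**Theorem 2** (Troost et al., 2018). *Let the activation function be non-constant and increasing, with a left asymptote. Sets with an $(L_1,L_2)$-decomposition are made linearly separable by two hidden layers with $L_1L_2$ and $L_1$ nodes. If $L_1=1$, one hidden layer with $L_2$ nodes suffices.*

From now on $N$ is even, and $X=X_1\cup X_2$ consists of $N$ independent standard Gaussian points in $\mathbb R^n$, with $N/2$ in each class. Given $X$, the class $X_2$ is a uniformly random half. *With high probability* means with probability tending to one as $n\to\infty$. The letters $c$ and $K$ denote positive absolute constants, which may change from line to line.

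Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$, and let $\Phi$ and $\varphi$ be the normal distribution function and density. Put $Q=1-\Phi$ and $H=\varphi/Q=-(\ln Q)'$. It is standard that $H$ is increasing and
$$y\le H(y)\le y_++1. \tag{1}$$

Our construction sorts points by their largest coordinate. We first rescale that coordinate.

**Lemma 3.** *For an integer $L\ge1$, define $t$ by $Q(t)=1/(L+1)$ and put $\rho_L(y)=H(t)(y-t)$. If $g_1,\dots,g_L$ are independent standard normal variables, then*
$$\Pr[\rho_L(g_1)>u]\le e^{-u}/L\quad\text{for all }u\in\mathbb R,\qquad \mathbb E\,e^{-\rho_L(\max_i g_i)}\le K.$$

*Proof.* The concave function $\ln Q$ lies below its tangent at $t$. This gives the first inequality.

The expectation is finite for each $L$, so we may assume that $L$ is large. Put $\lambda=H(t)$ and $M=\max_i g_i$. By (1), $H\ge\lambda/3$ on $[t/2,t]$. For $0\le u\le\lambda t/2$ this gives $Q(t-u/\lambda)\ge e^{u/3}/(L+1)$, and hence
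$$\Pr[\rho_L(M)<-u]\le\exp(-e^{u/3}/2).$$
So the event $M\ge t/2$ contributes at most $1+\int_0^\infty e^u\exp(-e^{u/3}/2)\,du$. Since $t^2\sim2\ln L$, the remaining event contributes at most
$$\mathbb E\,e^{-\rho_L(g_1)}\cdot\Phi(t/2)^{L-1}=L^{3+o(1)}\exp(-L^{3/4+o(1)}),$$
which is bounded. ∎

The next lemma is the usual tool for perceptron capacities; compare Stojnic (2013).

**Lemma 4.** *Let $G$ be an $m\times d$ standard Gaussian matrix and let $s\in\mathbb R^m$. The probability that no $w$ makes all coordinates of $Gw+s$ negative is at most*
$$2\Pr\big[\|h\|\le\|(s+g)_+\|+1\big],$$
*where $g\in\mathbb R^m$ and $h\in\mathbb R^d$ are independent standard Gaussian vectors.*

*Proof.* Suppose the convex set $\{Gw+s:\|w\|\le1\}$ misses the open negative orthant. Separation gives a unit vector $\lambda\ge0$ with $\|G^T\lambda\|\le\lambda^Ts$.

Gordon's min-max inequality (Gordon, 1988; in this form, Thrampoulidis et al., 2015) gives
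$$\Pr\Big[\min_\lambda\max_w\,(\lambda^TGw-\lambda^Ts)<1\Big]\le2\Pr\Big[\min_\lambda\max_w\,(h^Tw-g^T\lambda-\lambda^Ts)\le1\Big].$$
Here $\lambda$ ranges over the non-negative unit vectors and $w$ over all unit vectors. The event on the left contains the one we want to bound. The min-max on the right is at least $\|h\|-\|(s+g)_+\|$. ∎

**Theorem 5.** *If $L_1\le L_2\le n/4$ and $N\le c\,nL_1L_2$, then an $(L_1,L_2)$-decomposition exists with high probability. The numbers $L_1,L_2$ may depend on $n$.*

*Proof.* Write $x=(y,y',z)$ with $y\in\mathbb R^{L_1}$, $y'\in\mathbb R^{L_2}$ and $z\in\mathbb R^d$, so that $d\ge n/2$. Put a point of $X_1$ in part $i$ if $y_i$ is the largest coordinate of $y$. Put a point of $X_2$ in part $j$ if $y'_j$ is the largest coordinate of $y'$.

Fix $i,j$ and consider the affine function $r(x)=\rho_{L_2}(y'_j)-\rho_{L_1}(y_i)$. We look for $w$ such that $r(x)+w^Tz$ is negative on $X_1^i$ and positive on $X_2^j$. Condition on all blocks $y,y'$ and apply Lemma 4. A point of $X_1^i$ contributes the row $z^T$ and the shift $s_x=r(x)$. A point of $X_2^j$ contributes $-z^T$ and $s_x=-r(x)$.

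After removing the conditioning, $\|(s+g)_+\|^2$ is a sum of $N$ independent variables $Y_x$, where $Y_x=(s_x+g_x)_+^2$ on $X_1^i\cup X_2^j$ and $Y_x=0$ elsewhere. For $x\in X_1$ and $v\ge0$, integrate over $y'_j$ first. Lemma 3 and the symmetry between the coordinates of $y$ give
$$\Pr\big[\sqrt{Y_x}>v\big]\le\frac{e^{-v}}{L_2}\,\mathbb E e^{g_x}\;\mathbb E\Big[e^{-\rho_{L_1}(y_i)}\mathbf 1\{y_i=\max y\}\Big]\le\frac{Ke^{-v}}{L_1L_2}.$$
The same holds on $X_2$, with the two blocks exchanged. Hence $\sum_x\mathbb EY_x^k\le(2k)!\,Kcn$ for every $k\ge1$.

For small $c$, the mean of $\sum_xY_x$ is at most $n/16$. Its sixth central moment is $O(n^3)$ by Rosenthal's inequality, so the sum exceeds $n/8$ with probability $O(n^{-3})$. Also $\|h\|^2\ge n/4$ except with exponentially small probability. Thus the pair $i,j$ fails with probability $O(n^{-3})$, and there are at most $n^2$ pairs. ∎

## 3 A general upper bound on the number of points

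The counting argument spends about $n\ln(L_1L_2)$ bits on each separating hyperplane. We will show that about $n\ln\ln L_2$ bits per hyperplane are enough to recover a large share of the labels.

In this section and the next, $L$ is sufficiently large and $\ell=\ln L$. We start with a bound on the number of outlying points.

**Lemma 6.** *With high probability the following holds for every unit vector $w$ and every integer $k$ with $n\le k\le N$. Fewer than $k$ points of $X$ satisfy*
$$w^Tx>\sqrt{2\ln(eN/k)}+3.$$

*Proof.* If $k$ points satisfy the inequality, their sum divided by $\sqrt k$ has norm greater than $\sqrt n+u$, where $u=\sqrt{2k\ln(eN/k)}+2\sqrt k$. For a fixed set of $k$ points this vector is standard Gaussian. The probability is then at most $e^{-u^2/2}\le(eN/k)^{-k}e^{-2k}$. Now sum over the sets and over $k\ge n$. ∎

By an *$L$-polyhedron* we mean an intersection of $L$ closed half-spaces with linearly independent normals.

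In the next lemma we scale each normal by the precision with which its facet has to be known. The scaled normals can be very long, for example when the polyhedron is thin. Part (iii) says that they are long in only a few directions. The product used in its proof is a Gaussian analogue of the satisfiability coding lemma of Paturi et al. (1999).

**Lemma 7.** *Let $A$ be an $L$-polyhedron with $\gamma(A)\ge L^{-2}$. We can write $A=\{x:S_j(x)\ge0\text{ for all }j\}$, with $S_j(x)=b_j-v_j^Tx$, such that:*

*(i) the sets $A(s)=\{x:S_j(x)\ge-s\text{ for all }j\}$ satisfy $\gamma\big(A(1)\setminus A(-1)\big)\le3\gamma(A)/\ell^3$;*

*(ii) $\|v_j\|\le L^4$ and $|b_j|\le L^5$ for all $j$;*

*(iii) all $v_j$ lie within distance $\ell^7$ of one subspace of dimension $k=\lfloor L/\ell\rfloor$.*

*Proof.* Let $\nu$ be $\gamma$ conditioned on $A$, and put $q=1/(L\ell^3)$. Scale each defining inequality so that $\nu(S_j\le1)=q$.

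Marginals of log-concave functions are log-concave (Prékopa, 1973). So $s\mapsto\nu(S_j>s)$ is log-concave. It equals $1$ at $s=0$ and $1-q$ at $s=1$. Therefore
$$\nu(S_j>s)\ge(1-q)^s\quad(0\le s\le1),\qquad \nu(S_j>s)\le(1-q)^s\quad(s\ge1). \tag{2}$$

(i) The function $F(s_1,\dots,s_L)=\ln\gamma\{S_j\ge-s_j\text{ for all }j\}$ is concave by the same theorem. It is differentiable because the normals are independent. The first inequality in (2) gives $\partial_jF(0)\le-\ln(1-q)$. Hence
$$\gamma(A(1))\le(1-q)^{-L}\gamma(A)\le(1+2qL)\gamma(A).$$
A union bound gives $\gamma(A(-1))\ge(1-qL)\gamma(A)$, and (i) follows.

(ii) The slab $0\le S_j\le1$ has width $1/\|v_j\|$ and Gaussian measure at least $qL^{-2}\ge L^{-4}$. So $\|v_j\|\le L^4$. Both sides of the hyperplane $S_j=1$ have measure at least $L^{-4}$. So $|b_j-1|\le\sqrt{8\ell}\,\|v_j\|$.

(iii) Order the normals greedily, each time taking the one farthest from the span of those already taken. Let $\eta_1\ge\eta_2\ge\cdots$ be these distances. Every $v_j$ is within $\eta_k$ of the span of $v_1,\dots,v_k$, so it suffices to prove $\eta_k\le\ell^7$.

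Let $z_1,\dots,z_k$ be the coordinates of $x$ along the Gram–Schmidt basis of $v_1,\dots,v_k$. Under $\gamma$ they are independent and standard normal. We have $S_j=\eta_j(\tau_j-z_j)$, where $\tau_j$ depends only on $z_1,\dots,z_{j-1}$. Define
$$\xi_j=\mathbf 1\{S_j\ge0\}+\mathbf 1\{0\le S_j\le\eta_j/\ell\}.$$
Then
$$\mathbb E_\gamma[\xi_j\mid z_1,\dots,z_{j-1}]=1+Q(\tau_j-1/\ell)-2Q(\tau_j)\le1+1/L.$$
Indeed, if $\tau_j-1/\ell\ge\sqrt{2\ell}$, then $Q(\tau_j-1/\ell)\le1/L$. Otherwise (1) gives $Q(\tau_j-1/\ell)\le e^{(\sqrt{2\ell}+2)/\ell}Q(\tau_j)\le2Q(\tau_j)$.

It follows that $\mathbb E_\gamma\prod_{j\le k}\xi_j\le e$. On $A$ the product equals $2^J$, where $J$ counts the indices $j\le k$ with $S_j\le\eta_j/\ell$. So $\mathbb E_\nu2^J\le eL^2$, and Jensen's inequality gives $\mathbb E_\nu J\le3\ell$.

If $\eta_k>\ell^7$, the second inequality in (2) gives instead
$$\mathbb E_\nu J\ge k\big(1-(1-q)^{\ell^6}\big)\ge kq\ell^6/2\ge\ell^2/4.$$
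This is a contradiction for large $L$. ∎

We can now approximate every polyhedron from the inside and the outside, using a small list of sets.

**Lemma 8.** *Let $L\le n\le N\le L^3n$. There is a family $\mathcal F$ of at most $\exp(11nL\ln\ell)$ pairs of sets $A^-\subseteq A^+$, independent of the data, with the following property. If the conclusion of Lemma 6 holds, then every $L$-polyhedron $A$ has a pair in $\mathcal F$ such that*
$$\gamma(A^+\setminus A^-)\le3\gamma(A)/\ell^3+2L^{-2},$$
*and such that all but at most $2nL$ points $x\in X$ satisfy $\mathbf 1_{A^-}(x)\le\mathbf 1_A(x)\le\mathbf 1_{A^+}(x)$.*

*Proof.* First let $\gamma(A)\ge L^{-2}$. By Lemma 7, $v_j=\sum_{s\le k}c_{js}u_s+r_j$ with orthonormal $u_s$, $|c_{js}|\le L^4$ and $\|r_j\|\le\ell^7$. Round these quantities to fixed nets, keeping the $u_s$ on the unit sphere:

| Quantities | Precision | Number of choices, at most |
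|---|---|---|
| $u_s$ | $L^{-6}$ | $(3L^6)^{nk}$ |
| $c_{js}$ | $L^{-2}$ | $(3L^6)^{Lk}$ |
| $r_j$ | $1/(2\ell)$ | $(5\ell^8)^{nL}$ |
| $b_j$ | $1/4$ | $(5L^5)^L$ |

Since $k\le L/\ell$ and $L\le n$, there are at most $\exp(10nL\ln\ell)$ outcomes. The resulting functions $\tilde S_j(x)=\tilde b_j-\tilde v_j^Tx$ satisfy $\|v_j-\tilde v_j\|\le1/\ell$. Put
$$A^-=\{\tilde S_j\ge\tfrac12\text{ for all }j\},\qquad A^+=\{\tilde S_j\ge-\tfrac12\text{ for all }j\}.$$

Call $x$ exceptional if $|(v_j-\tilde v_j)^Tx|>1/4$ for some $j$. At all other points $|S_j-\tilde S_j|\le1/2$, so on those points
$$A(-1)\subseteq A^-\subseteq A\subseteq A^+\subseteq A(1).$$
The exceptional set has measure at most $2Le^{-\ell^2/32}\le L^{-3}$. Because $\sqrt{2\ln(eN/n)}+3\le\ell/4$, Lemma 6 shows that it contains at most $2nL$ data points. Both claims now follow from Lemma 7(i).

If $\gamma(A)<L^{-2}$, move the facets outward until the measure is $L^{-2}$. Take the set $A^+$ of the enlarged polyhedron, which has measure at most $2L^{-2}$, and take $A^-=\emptyset$. This at most doubles the family. ∎

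**Theorem 9.** *If $L_1\le L_2\le n$ and $N\ge K\,nL_1L_2\ln\ln(L_2+2)$, then with high probability there is no $(L_1,L_2)$-decomposition. The numbers $L_1,L_2$ may depend on $n$.*

*Proof.* After adding empty parts and increasing $K$, we may assume that $L=L_2$ exceeds any given constant. After deleting points, we may assume that $N$ is the least even integer with $N\ge100nL_1L\ln\ell$.

Suppose a decomposition exists. Separate $X_1^i$ strictly from each $X_2^j$ and perturb the normals slightly. This gives $L$-polyhedra $A_1,\dots,A_{L_1}$ that cover $X_1$ and miss $X_2$.

These polyhedra must be small. Intersections of $L$ half-spaces have VC dimension $D=O(nL\ell)$. With probability $1-2^{-n}$, a sample of size $K\varepsilon^{-1}\big(n+D\ln(2/\varepsilon)\big)$ meets every such set of measure greater than $\varepsilon\in(0,1)$. Both facts are in Blumer et al. (1989). For $\varepsilon=\ell^2/L_1$ this size is $O(nL_1L)$, which is less than $N/2$. So with high probability every $L$-polyhedron missing $X_2$ has measure at most $\ell^2/L_1$. This is trivial if $\ell^2/L_1\ge1$.

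Apply Lemma 8 to each $A_i$ and put $U^\pm=\bigcup_iA_i^\pm$. Then
$$\gamma(U^+\setminus U^-)\le3/\ell+2/L\le1/4, \tag{3}$$
$$|X_1\setminus U^+|+|X_2\cap U^-|\le2nL_1L\le N/8. \tag{4}$$

For fixed sets $U^-\subseteq U^+$ satisfying (3), the left side of (4) has mean $\frac N2\big(1-\gamma(U^+\setminus U^-)\big)\ge3N/8$. By Hoeffding's inequality, (4) then has probability at most $e^{-N/8}$. There are at most $\exp(11nL_1L\ln\ell)$ possible pairs $U^\pm$, so a union bound finishes the proof. ∎

## 4 A sharp threshold for convexly separable sets

We now keep $X_1$ whole, which is the case of Theorem 2 that needs only one hidden layer. In this section $L$ is fixed while $n\to\infty$. The terms $o(1)$ tend to zero as $L\to\infty$.

A *cap* is a set $\{x\in X:h(x)>0\}$ with $h$ affine. A $(1,L)$-decomposition exists exactly when $X_2$ is a union of $L$ caps. We first show that there are few small caps. The calculation follows the classical one for facets of Gaussian polytopes; see Böröczky et al. (2024).

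**Lemma 10.** *Fix $\alpha\ge3$ and $\beta\ge1$, and let $N/n\to\alpha$. With high probability there are at most $(K\beta\sqrt{\ln\alpha})^n$ caps with at most $\beta n$ points.*

*Proof.* For a cap $T$, consider the affine functions that are non-negative on $T$ and non-positive on $X\setminus T$. They form a non-zero pointed cone, and an extreme ray vanishes at exactly $n$ data points. So $T$ consists of the points strictly beyond an oriented hyperplane through $n$ data points, together with some of those $n$ points. At the cost of a factor $2^n$, we count such hyperplanes with at most $\beta n$ points beyond them.

Fix $n$ points. The unit normal $u$ of their hyperplane depends only on their differences, which are independent of their mean. The hyperplane is therefore $u^Tx=\tau$, with $\tau$ centred normal of variance $1/n$. Given $\tau$, the number $B$ of points beyond it is binomial with parameters $N-n$ and $Q(\tau)$. With $y=NQ(\tau)/n$,
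$$\Pr[B\le\beta n\mid\tau]\le e^n\,\mathbb E[e^{-B/\beta}\mid\tau]\le e^ne^{-ny/(4\beta)}.$$

If $\tau\le\sqrt{2\ln(N/n)}$, then (1) gives $e^{-\tau^2/2}\le K\sqrt{\ln\alpha}\,Q(\tau)$. Otherwise $e^{-\tau^2/2}\le n/N$. In both cases
$$e^{-\tau^2/2}e^{-y/(4\beta)}\le K\sqrt{\ln\alpha}\,\frac nN(1+y)e^{-y/(4\beta)}\le K\beta\sqrt{\ln\alpha}\,\frac nN.$$
Integrating over $\tau$, we find that the expected number of hyperplanes is at most
$$2\binom Nn e^n\sqrt n\,\Big(K\beta\sqrt{\ln\alpha}\,\frac nN\Big)^{n-1}.$$
Now use $\binom Nn\le(eN/n)^n$ and Markov's inequality. ∎

**Theorem 11.** *Let $\varepsilon>0$ and let $L$ be sufficiently large in terms of $\varepsilon$. If $N\ge(\frac12+\varepsilon)nL\log_2\ln L$, then with high probability there is no $(1,L)$-decomposition.*

*Proof.* We may assume $N/n\to\alpha=(\frac12+\varepsilon)L\log_2\ell$. Take $\beta=\lceil\log_2\ell\rceil$. By Lemma 10 there are at most $\ell^{(1/2+o(1))n}$ caps with at most $\beta n$ points. Condition on such an $X$.

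A given set of $\beta n$ points lies in $X_2$ with probability at most $2^{-\beta n}\le\ell^{-n}$. Every larger cap contains a cap of exactly $\beta n$ points. So with high probability all caps inside $X_2$ have fewer than $\beta n$ points.

The number of unions of $L$ such caps is at most $2^{(1/2+o(1))nL\log_2\ell}$. This is an exponentially small fraction of the $\binom N{N/2}\ge2^N/(N+1)$ equally likely values of $X_2$. ∎

For the converse we use a method of Frieze (1990): a weak second moment bound, followed by concentration of measure.

Fix $0<\varepsilon<1/4$ and take $L$ large in terms of $\varepsilon$. Put $\alpha=(\frac12-\varepsilon)L\log_2\ell$, and let $N$ be the largest even integer with $N\le\alpha n$. Choose $a\in(\frac14,\frac12)$, depending only on $\varepsilon$, so close to $\frac12$ that
$$\omega=\frac{a^2+(1-a)^2}{2a^2}\quad\text{satisfies}\quad\omega\log_2(1/a)\le1+\varepsilon.$$

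Put $a_1=a$ and $a_2=1-a$, and define $t_1<t_2$ by $\Phi(t_s)^L=a_s$. Then $Q(t_s)\le2/L$ and $t_s^2=(2+o(1))\ell$. The ratio $Q(t_1)/Q(t_2)$ tends to a constant greater than one, so (1) gives
$$t_2-t_1\ge1/\ell. \tag{5}$$
We say that an orthonormal frame $W=[w_1,\dots,w_L]$ *fits* the data if $\max_jw_j^Tx\le t_1$ on $X_1$ and $\max_jw_j^Tx>t_2$ on $X_2$.

**Lemma 12.** *For large $n$, some frame fits with probability at least $\exp(-2NL^{-1/8})$.*

*Proof.* Let $Z$ be the Haar measure of the set of fitting frames. Then $\mathbb EZ=a^N$.

For independent Haar frames $W,W'$, put $R=W^TW'$. Let $P_s(R)$ be the probability that all coordinates of $W^Tx$ and $W'^Tx$ are at most $t_s$, for a Gaussian point $x$. Both frames fit a point of $X_1$ with probability $P_1$, and a point of $X_2$ with probability $a^2+P_2-a_2^2$. By the inequality of arithmetic and geometric means,
$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le\mathbb E\,\Theta(R)^N,\qquad\Theta=1+\frac{(P_1-a_1^2)+(P_2-a_2^2)}{2a^2}.$$

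**Small entries of $R$.** The rows and columns of $R$ have norm at most one. So each contains at most one entry of absolute value above $3/4$. Let $R^0$ keep these large entries and be zero elsewhere. It is again a valid cross-covariance matrix.

We use the normal comparison lemma (Leadbetter et al., 1983, Theorem 4.2.1). Suppose two Gaussian vectors have standard normal coordinates and correlation matrices $\Lambda,\Lambda'$, and let $m_{jk}=\max(|\Lambda_{jk}|,|\Lambda'_{jk}|)<1$ for $j<k$. Then the probabilities that all their coordinates are at most $t$ differ by at most
$$\frac1{2\pi}\sum_{j<k}\frac{|\Lambda_{jk}-\Lambda'_{jk}|}{\sqrt{1-m_{jk}^2}}\exp\Big(-\frac{t^2}{1+m_{jk}}\Big).$$

Since $\sum|R_{jk}|\le L^{3/2}$, the entries with $|R_{jk}|\le1/10$ contribute at most $L^{3/2-20/11+o(1)}$. At most $100L$ entries satisfy $1/10<|R_{jk}|\le3/4$, and they contribute at most $L^{1-8/7+o(1)}$. Hence, almost surely,
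$$P_s(R)\le P_s(R^0)+a^2L^{-1/8}. \tag{6}$$

**Large entries of $R$.** Under $R^0$ the coordinates split into independent pairs and singletons. So $P_s(R^0)=a_s^2\exp\sum_r\psi_s(r)$, where $r$ runs over the large entries and
$$\psi_s(r)=\ln\frac{\Pr[g\le t_s,\ g'\le t_s]}{\Phi(t_s)^2}$$
for standard normal $g,g'$ with correlation $r$. Put $\theta=\frac12(1-\varepsilon/3)$. We claim that
$$\alpha\omega\,\psi_s(r)\le\theta\ln\frac1{1-r^2}\qquad\text{for }\tfrac34<|r|<1. \tag{7}$$

First let $r>1-\ell^{-1+\varepsilon/2}$. We always have $\psi_s\le-\ln\Phi(t_s)\le\ln(1/a)/L$. So the left side of (7) is at most $\frac12(1-\varepsilon)\ln\ell$. The right side is at least $\theta(1-2\varepsilon/3)\ln\ell$, which is larger.

For the other values of $r$, we use
$$\Pr[g\le t_s,g'\le t_s]-\Phi(t_s)^2\le\Pr[g+g'>2t_s]=Q\Big(t_s\sqrt{\tfrac2{1+r}}\Big)\le Q(t_s)\,e^{-t_s^2(1-r)/4},$$
where the last step follows from (1). The left side of (7) is then at most $K\ln\ell\cdot\exp(-\ell^{\varepsilon/2}/4)=o(1)$. The right side is at least $\theta\ln(16/7)$. This proves (7).

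**Averaging over $R$.** Hadamard's inequality gives $\Delta:=\det(I-R^TR)\le\prod_r(1-r^2)$. Put $\sigma=\frac\theta{\alpha\omega}\ln(1/\Delta)\ge0$. By (7), $P_s(R^0)\le a_s^2e^\sigma$. Using (6) and $\omega\ge1$, we obtain
$$\Theta\le1+\omega(e^\sigma-1)+L^{-1/8}\le\exp(\omega\sigma+L^{-1/8}).$$
Therefore $\Theta^N\le\Delta^{-\theta n}\exp(NL^{-1/8})$.

The matrix $R$ is distributed as an $L\times L$ block of a Haar orthogonal matrix. For $n\ge2L$ its density on the matrices of operator norm below one is proportional to $\Delta^{(n-2L-1)/2}$ (Eaton, 1989). Since $\theta<1/2$, for large $n$ we have
$$\mathbb E\Delta^{-\theta n}\le\frac{2^{L^2}}{\int\Delta^{(n-2L-1)/2}\,dR}=O_L\big(n^{L^2/2}\big).$$
For the last step, note that $\Delta\ge1-1/n$ when $\sum R_{jk}^2\le1/n$. The lemma follows from $\Pr[Z>0]\ge(\mathbb EZ)^2/\mathbb EZ^2$. ∎

Lemma 12 implies that typical data are close to data that can be fitted. It remains to repair the difference exactly.

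**Theorem 13.** *Let $\varepsilon>0$ and let $L$ be sufficiently large in terms of $\varepsilon$. If $N\le(\frac12-\varepsilon)nL\log_2\ln L$, then a $(1,L)$-decomposition exists with high probability.*

*Proof.* We may take $\varepsilon<1/4$ and $N$ as above. It suffices to cut $X_2$ into at most $L+L^{0.95}$ parts, because we can then apply that result to $L-\lceil L^{0.95}\rceil$ and $\varepsilon/2$.

Regard the data as one Gaussian vector in $\mathbb R^{nN}$. Let $D$ be its distance to the set of data that some frame fits. Since $D$ is 1-Lipschitz, Gaussian concentration gives $\Pr[D=0]\le e^{-(\mathbb ED)^2/2}$. By Lemma 12, $\mathbb ED\le2\sqrt{NL^{-1/8}}$. Concentration then gives $D<3\sqrt{NL^{-1/8}}$ with high probability.

So we can move each point $x$ to a point $x'$, with $\sum_x\|x-x'\|^2\le9NL^{-1/8}$, such that some frame $W$ fits the moved data. Define $d_j\in\mathbb R^N$ by $d_j(x)=w_j^T(x'-x)$. By orthonormality,
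$$\sum_j\|d_j\|^2\le9NL^{-1/8}=nL^{7/8+o(1)}. \tag{8}$$
The sets $X_2^j=\{x\in X_2:w_j^Tx'>t_2\}$ cover $X_2$.

We now use the theorem of Garnaev and Gluskin (1984). With high probability, every $\lambda$ in the kernel of an $n\times N$ Gaussian matrix satisfies $\|\lambda\|_2\le K\sqrt{\ln(eN/n)/n}\,\|\lambda\|_1$. By duality, for every $d\in\mathbb R^N$ there is a $w\in\mathbb R^n$ with
$$\max_{x\in X}|w^Tx-d(x)|\le K\sqrt{\ell/n}\,\|d\|\le\frac{\ell}{3\sqrt n}\|d\|. \tag{9}$$

Call $j$ good if $\|d_j\|^2\le n/\ell^4$, and bad otherwise. For good $j$, (9) gives a vector $\hat w_j=w_j+w$ with $|\hat w_j^Tx-w_j^Tx'|\le1/(3\ell)$ on all of $X$. By (5), this vector separates $X_2^j$ from $X_1$.

By (8) there are at most $L^{7/8+o(1)}$ bad indices. Each point of $X_2^j$ satisfies $w_j^Tx>t_2-1$ or $|d_j(x)|\ge1$. Lemma 6 with $k=\lceil nL^{0.05}\rceil$ shows that fewer than $k$ points are of the first kind, because $2\ln(eN/k)=(1.9+o(1))\ell$. At most $\|d_j\|^2$ points are of the second kind. So the sets $X_2^j$ with bad $j$ contain at most $nL^{0.93}$ points in total.

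Split these points into at most $L^{0.95}$ groups of at most $n/\ell^2$ points each. When $d$ is the indicator of a group, the error in (9) is at most $1/3$. So each group is linearly separable from $X_1$. The groups and the sets $X_2^j$ with good $j$ form the required decomposition. ∎

We can now answer the question from the introduction.

**Theorem 14.** *Let $\varepsilon>0$, let $\alpha$ be sufficiently large in terms of $\varepsilon$, and let $N/n\to\alpha$. With high probability, the minimum over all disjoint convex hull decompositions satisfies*
$$\frac{c\,\alpha}{\log_2\ln\alpha}\le\min L_1L_2\le\frac{(2+\varepsilon)\,\alpha}{\log_2\ln\alpha}.$$
*Among decompositions with $L_1=1$, the lower bound holds with $2-\varepsilon$ in place of $c$.*

*Proof.* The upper bound follows from Theorem 13 and the last statement from Theorem 11, since $\ln\ln L\sim\ln\ln\alpha$ when $L$ is of order $\alpha/\ln\ln\alpha$.

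For the lower bound we may assume $L_1\le L_2$ by symmetry. There are finitely many pairs with $L_1L_2<c\alpha/\log_2\ln\alpha$. If $c$ is small, Theorem 9 excludes each of them. ∎

## 5 Corollaries and a practical algorithm

The proof of Theorem 5 gives the following procedure. It assigns each point without looking at any other point.

**Algorithm 1** (input: $X_1$, $X_2$ and an integer $L\le n/4$).

1. Assign each point of $X_1$ to the position of its largest coordinate among $1,\dots,L$.
2. Assign each point of $X_2$ to the position of its largest coordinate among $L+1,\dots,2L$.
3. Separate each of the $L^2$ pairs of parts by linear programming.

The total number of parts that it needs is close to the smallest possible.

**Corollary 15.** *Let $\alpha=N/n$ satisfy $3\le\alpha\le cn^2$. With high probability, Algorithm 1 succeeds with $L=\lceil K\sqrt\alpha\rceil$, and every decomposition satisfies*
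$$L_1+L_2\ge c\sqrt{\alpha/\ln\ln\alpha}.$$

*Proof.* The first claim is Theorem 5 with $L_1=L_2=L$. A decomposition with at most $m$ parts in total is an $(m,m)$-decomposition, so the second claim follows from Theorem 9. ∎

Call a decomposition *sequential* if the parts of both classes can be placed in one list, in which each part is linearly separable from the union of all later parts. The algorithm of Troost et al. (2018) produces such decompositions. It repeatedly removes the two ends of a projection, and finally cuts one projection into intervals.

**Corollary 16.** *Let $\alpha=N/n\ge3$. With high probability every sequential decomposition has at least $c\alpha/\ln\alpha$ parts. For $K\le\alpha\le cn^2$, the algorithm of Troost et al. therefore reports $L_1L_2\ge c\alpha^2/\ln^2\alpha$, while Algorithm 1 achieves $L_1L_2\le K\alpha$.*

*Proof.* By Sauer's lemma, $X$ has at most $(e\alpha)^{2n}$ caps. A sequential decomposition with at most $m$ parts determines the dichotomy through $m$ caps and $m$ class labels. If $m(1+2n\log_2(e\alpha))\le N/2$, this covers at most $2^{N/2}$ of the $\binom N{N/2}$ equally likely dichotomies. This proves the first claim.

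When the algorithm of Troost et al. produces $m$ parts, both numbers that it reports are at least $(m-1)/2$. The bound for Algorithm 1 is Corollary 15. ∎

The lower bound holds however the projection directions are chosen.

## 6 Conclusion

On a random dichotomy of Gaussian points, the best bound that Theorem 2 can give is of order $N/(n\ln\ln(N/n))$ nodes. This is smaller than Baum's $N/n$ by an unbounded factor, and larger than the counting bound $N/(n\ln(N/n))$ by an unbounded factor. The number of parts is a much weaker sign of structure than it may appear, since pure noise already splits into $O(\sqrt{N/n})$ parts.

One gap remains. For a prescribed pair $L_1\le L_2$ with $L_2$ large, our results place the threshold for $N/n$ between $cL_2(L_1+\ln\ln L_2)$ and $KL_1L_2\ln\ln L_2$. These agree up to a constant factor when $L_1$ is bounded, and differ by at most a factor of order $\ln\ln L_2$ otherwise. We expect the lower expression to be correct, but we have not proved this.

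Our results are asymptotic, the constants have not been optimized, and we report no experiments. The proof of Theorem 13 is not constructive, so we do not know whether an efficient algorithm can gain the double logarithm. It is also open how far the results extend beyond Gaussian data.
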